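# Estimating the complexity of Gaussian functional data: exponentially small balls and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent copies of a Gaussian random curve in a separable Banach space, with unknown mean and covariance. Counting close pairs estimates the volumetric term of the small-ball probability only down to values of order $n^{-2}$. We show that averaging this count over the rotations of the sample gives vanishing relative error down to $e^{-o(n)}$, for every norm and every covariance, and that no estimator has a larger uniform range. Throughout the range, the estimator is asymptotically normal and efficient. As a consequence, the complexity index can be estimated at rate $1/n$, and this rate is minimax. Without Gaussianity, no procedure based on the distances between the curves does better than $1/\log n$.

**Keywords:** Functional sample, Complexity index, Small-ball probability, Hypercontractivity, Minimax rates.

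## 1 Introduction

One way to describe the complexity of the law behind a sample of curves is through the speed at which the probability of a ball vanishes with its radius. For a random element $X$ and the ball $B(\chi,h)$, Bongiorno, Goia and Vieu [4, 5] start from the factorization

$$\mathbb P(X\in B(\chi,h))\sim\psi(\chi)\phi(h)\quad\text{as }h\to0,\qquad \mathbb E\psi(X)=1. \tag{1}$$

In [5] the volumetric term $\phi$ is estimated by the proportion $\phi_n(h)$ of pairs of observations at distance at most $h$. We take the mean of this statistic as the definition of $\phi$, so that (1) need not be assumed:

$$\phi(h)=\mathbb P(\|X_1-X_2\|\le h),\qquad L(h)=-\log\phi(h). \tag{2}$$

The main infinite-dimensional examples are Gaussian processes for which $\phi(h)$ is of order $h^\alpha\exp(-\kappa h^{-\beta})$, that is,

$$\left|L(h)-\kappa h^{-\beta}-\alpha\log(1/h)\right|\le M,\qquad 0<h\le1. \tag{3}$$

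Brownian motion and the Brownian bridge satisfy (3) in both the $L^2$ and the uniform norm (see [16, 18]). Write $\theta=(\alpha,\beta,\kappa)$. The leading complexity index is $\beta$.

The consistency and root-$n$ normality results of [5] concern a fixed interval of radii, on which $\phi$ is treated as exactly parametric. Dependent data with a monomial volumetric term are considered in [3]. However, $\theta$ describes the limit $h\to0$, and there the pair count is empty. Indeed $\mathbb P(\phi_n(h)>0)\le n^2\phi(h)$, so under (3) it vanishes below radii of order $(\log n)^{-1/\beta}$. This raises the question of how far into the small-ball regime $n$ curves allow one to see.

We answer this question for Gaussian data. A volumetric term equal to $e^{-L}$ can be estimated with relative error $\varepsilon$ from order $L/\varepsilon^2$ curves, whereas the pair count needs at least order $e^{L/2}$. The bound involves no assumption on the norm or the covariance, and it is sharp. Under (3), radii of order $n^{-1/\beta}$ are accessible, and the minimax rates for $\beta$, $\kappa$ and $\alpha$ are respectively

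$$\frac1n,\qquad\frac{\log n}{n},\qquad\frac1{\log n}.$$

The probabilistic theory of small balls, including the recent general characterization in [17], takes the covariance as known. Efficient estimation of functionals of an unknown covariance operator is studied in [14, 15], under smoothness conditions on the functional and bounds on the effective rank. Neither is imposed here, and the functional changes with $n$.

Section 2 defines the estimators. Their rates are obtained in Section 3 and a central limit theorem in Section 4. Section 5 contains the matching lower bounds.

## 2 Estimating the complexity index

Let $X_1,\dots,X_n$ be i.i.d. copies of a non-constant Gaussian element $X$ of a separable Banach space $\mathcal F$. A continuous seminorm is covered by passing to the completed quotient. The function $\phi$ is positive and continuous on $(0,\infty)$, with limits $0$ and $1$. For this and other standard Gaussian facts see [2, 19]. Put $m=n-1$. The letters $C,c$ denote positive constants, which are universal unless otherwise stated.

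Let $\sigma$ be the uniform probability on the sphere $\{a\in\mathbb R^n:\sum a_i=0,\ \sum a_i^2=2\}$, and define

$$\hat\phi_n(h)=\sigma\Big\{a:\Big\|\sum_{i=1}^na_iX_i\Big\|\le h\Big\},\qquad \hat L_n=-\log\hat\phi_n. \tag{4}$$

The pair count uses only the points $e_i-e_j$ of this sphere. In finite dimension, (4) is its conditional expectation given the sample covariance. Estimating normal probabilities by such conditioning is a classical idea [9, 13]. The contribution here is its dimension-free analysis for very small probabilities.

To estimate $\theta$, fix an integer $k$ and let $\hat h$ be the smallest radius $2^{-j}$, $j\ge0$, with $\hat L_n(2^{-j})\le k$. Put $\hat\Delta(h)=\hat L_n(h)-2\hat L_n(2h)+\hat L_n(4h)$ and

$$\hat\beta=\log_2\frac{\hat\Delta(\hat h)}{\hat\Delta(2\hat h)},\quad
\hat S=\frac{\hat\Delta(\hat h)}{(1-2^{-\hat\beta})^2},\quad
\hat\kappa=\hat S\,\hat h^{\hat\beta},\quad
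\hat\alpha=\frac{\hat L_n(\hat h)-\hat S}{\log(1/\hat h)}. \tag{5}$$

Undefined expressions are set to zero.

The proofs use the following representation. Choose an orthonormal basis of the hyperplane $\sum a_i=0$. Multiplying the corresponding contrasts of the sample by $\sqrt2$ gives independent copies $Y_1,\dots,Y_m$ of $Y=X_1-X_2$. Thus $\hat\phi_n(h)$ is the uniform measure of the unit vectors $a\in\mathbb R^m$ with $\|\sum a_lY_l\|\le h$. In a Hilbert space it equals $\mathbb P_g(\sum_l(\ell_l-h^2)g_l^2\le0)$, where the $\ell_l$ are the eigenvalues of the Gram matrix of the $Y_l$ and $g$ is a standard normal vector.

Write $Y=\sum_r\xi_rb_r$, where $b_r\in\mathcal F$ and $Z=(\xi_r)$ has the standard Gaussian product law $\gamma$. Let $Z_l$ correspond to $Y_l$. For a given $h$, set

$$f(z)=\phi(h)^{-1}\,\mathbb I\Big\{\Big\|\sum_r z_rb_r\Big\|\le h\Big\}.$$

Since $f$ is even, $f=1+\sum_{j\ge1}f_j$ with $f_j$ in the Wiener chaos of order $2j$. Define

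$$w_j=\int f_j^2\,d\gamma,\qquad G(\rho)=1+\sum_{j\ge1}w_j\rho^{2j},\qquad v(h)=w_1.$$

If $A=\mathrm{Id}-\mathrm{Cov}(Z\mid\|Y\|\le h)$, then

$$f_1(z)=-\tfrac12\sum_{r,s}A_{rs}(z_rz_s-\delta_{rs}),\qquad v(h)=\tfrac12\|A\|_{HS}^2.$$

Let $U_j$ be the average of $f_j(\sum a_lZ_l)$ over the unit sphere. It lies in the chaos of order $2j$ of $(Z_1,\dots,Z_m)$. The covariance of the integrands at $a$ and $a'$ is $w_j\langle a,a'\rangle^{2j}$. Hence we have the orthogonal expansion

$$\frac{\hat\phi_n(h)}{\phi(h)}-1=\sum_{j\ge1}U_j,\qquad \mathbb EU_j^2=w_js_j,\qquad s_j=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)}. \tag{6}$$

## 3 Weak consistency and rates

The first result holds for every Gaussian law.

**Theorem 1** *The estimator $\hat\phi_n(h)$ is unbiased and, if $L(h)<m/4$,*

$$\mathrm{Var}\,\frac{\hat\phi_n(h)}{\phi(h)}\le\Big(1-\frac{4L(h)}m\Big)^{-1/2}-1. \tag{7}$$

*Moreover, for every integer $1\le k\le cn/\log^2n$,*

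$$\mathbb E\sup_{h:\,L(h)\le k}\Big|\frac{\hat\phi_n(h)}{\phi(h)}-1\Big|\le C\log n\,\sqrt{k/n}. \tag{8}$$

For a compact set $\Theta\subset\mathbb R\times(0,\infty)^2$, let $\mathcal G(\Theta,M)$ be the class of Gaussian laws on $\mathcal F$ that satisfy (3) for some $\theta\in\Theta$.

**Theorem 2** *There is a constant $K$, depending only on $(\Theta,M)$, with the following property. For every law in $\mathcal G(\Theta,M)$ and $K\le k\le m/16$, with probability at least $1-Kk/n-e^{-k}$,*

$$|\hat\beta-\beta|\le\frac Kk,\qquad|\hat\kappa-\kappa|\le\frac{K\log k}k,\qquad|\hat\alpha-\alpha|\le\frac K{\log k}.$$

Taking $k=\lfloor\varepsilon n\rfloor$ with $\varepsilon$ small gives the announced rates at any prescribed confidence level. Both theorems rest on the next bound.

**Proposition 1** *For $|\rho|\le1$, one has $\log G(\rho)\le2L(h)\rho^2/(1+\rho^2)$.*

Ordinary hypercontractivity gives this inequality with $|\rho|$ in place of $\rho^2$, which would only cover $L(h)=o(\sqrt n)$. The improvement comes from the symmetry and convexity of balls. It is obtained by running Gross's argument [11] with a logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [8].

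**Proof of Theorem 1.** Unbiasedness follows from (6). For independent uniform unit vectors $a,a'$, the variance is $\mathbb EG(\langle a,a'\rangle)-1$. By Proposition 1 and $s_j\le(2j-1)!!/m^j$,

$$\mathbb EG(\langle a,a'\rangle)\le\sum_{j\ge0}\frac{(2L)^j(2j-1)!!}{j!\,m^j}=(1-4L/m)^{-1/2}.$$

This proves (7).

Now let $L(h)\le k$ and $x=2ek/m\le1/2$. For $j\le2k$, Proposition 1 at $\rho^2=j/(2k)$ gives $w_j\le(2ek/j)^j$. Also $s_j\le(j/m)^j$, the sequence $s_j$ is nonincreasing, and $\sum w_j\le\int f^2d\gamma\le e^k$. Therefore

$$\mathbb EU_j^2\le x^j\quad(j\le2k),\qquad\sum_{j>2k}\mathbb EU_j^2\le x^{2k}. \tag{9}$$

Let $N=\lceil\sqrt{kn}\rceil\le n$, and let $h_i$ be the smallest radius with $L(h_i)=ik/N$, $1\le i\le N$. Both $\phi$ and $\hat\phi_n$ are monotone and equal $1$ at infinity. So the supremum in (8) is at most $e^{k/N}$ times the maximum over the $h_i$, plus $e^{k/N}-1$.

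Take $q=\log n$. The chaos inequality $\|U_j\|_q\le(q-1)^j\|U_j\|_2$ and (9) bound the expected maximum by

$$e\sum_{j=1}^{2k}(q\sqrt x)^j+\sqrt N\,x^k.$$

If $c$ is small, then $q\ge2$ and $q\sqrt x\le1/2$, so the first term is at most $Cq\sqrt x$. The second is at most $C\sqrt k\,x^{k-1/4}\le C\sqrt x$. This proves (8). ∎

**Proof of Theorem 2.** Implicit constants depend only on $(\Theta,M)$, and $k$ is large. Let $j^*$ be the largest $j$ with $L(2^{-j})\le2k$. By (3), $\sum_{0\le j\le j^*}L(2^{-j})=O(k)$.

When $L\le m/8$, the right side of (7) is at most $4L/m$. By Chebyshev's inequality, outside an event of probability $O(k/n)$,

$$|\hat L_n(2^{-j})-L(2^{-j})|\le1,\qquad0\le j\le j^*.$$

By Markov's inequality, $\hat L_n(2^{-j^*-1})>k$ outside an event of probability $e^{-k}$.

Suppose both statements hold. Then $L(\hat h)\le2k$ and $L(\hat h/2)\ge k-1$. Thus $S=\kappa\hat h^{-\beta}\asymp k$, $\log(1/\hat h)\asymp\log k$ and $8\hat h\le1$. Second differences remove the logarithmic term of (3), so

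$$\hat\Delta(\hat h)=S(1-2^{-\beta})^2+O(1),\qquad\hat\Delta(2\hat h)=2^{-\beta}S(1-2^{-\beta})^2+O(1).$$

It follows that $\hat\beta-\beta=O(1/k)$ and $\hat S=S+O(1)$. Hence

$$\hat\kappa/\kappa=(\hat S/S)\,\hat h^{\hat\beta-\beta}=1+O(\log k/k).$$

Finally $\hat L_n(\hat h)-\hat S=\alpha\log(1/\hat h)+O(1)$, which gives the bound for $\hat\alpha$. ∎

The same estimator works with less precise models. If the remainder in (3) is $O(h^{-\beta(1-s)})$ with $0<s<1$, the errors $O(1)$ above become $O(k^{1-s})$, and $\hat\beta-\beta=O(k^{-s})$. If only $L(h)\sim\kappa h^{-\beta}$, they become $o(k)$, so $\hat\beta$ is consistent when $k\to\infty$ and $k=o(n)$.

**Proof of Proposition 1.** Since $\mathbb P(\|Y\|=h)=0$, truncating the series for $Y$ gives functions that converge to $f$ in $L^2(\gamma)$. The quantities $G$, $L$ and $v$ converge as well. We may therefore work on $\mathbb R^d$, where $f$ is the normalized indicator of a symmetric convex set.

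Let $\nu=e^u\gamma$ be a probability with $u$ even and concave, possibly taking the value $-\infty$. By [6] and [7], for smooth $F$,

$$\mathrm{Var}_\nu F\le\int|\nabla F|^2d\nu,\qquad\text{and}\qquad\mathrm{Var}_\nu F\le\frac12\int|\nabla F|^2d\nu\quad\text{if $F$ is even}. \tag{10}$$

In particular $\nu$ is centered and satisfies a Poincaré inequality with constant one. For such a measure, with $u$ smooth, [8, Theorem 1] gives

$$\int u\,d\nu\le\frac14\int|\nabla u|^2d\nu. \tag{11}$$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\Delta-x\cdot\nabla$. By Prékopa's theorem it preserves even log-concave functions. Fix $t>0$. For $0<s\le t$ set $q(s)=1+e^{-4(t-s)}$, and let $\nu=e^u\gamma$ be the probability proportional to $(P_sf)^{q(s)}\gamma$. Then

$$\frac d{ds}\log\|P_sf\|_{q(s)}=\frac{q-1}{q^2}\Big(4\int u\,d\nu-\int|\nabla u|^2d\nu\Big)\le0.$$

With $\rho=e^{-2t}$, this gives

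$$G(\rho)=\|P_tf\|_2^2\le\|f\|_{1+\rho^2}^2=\exp\frac{2L\rho^2}{1+\rho^2}.\qquad∎$$

## 4 Asymptotic normality

The first term of (6) dominates in the entire range $L(h)=o(n)$. Model (3) is not needed.

**Theorem 3** *If $L(h)+1\le m/(4e)$, then*

$$\frac{\hat\phi_n(h)}{\phi(h)}-1=\frac1m\sum_{l=1}^mf_1(Z_l)+R,\qquad\mathbb ER^2\le C\,\frac{(v(h)+1)(L(h)+1)}{n^2}. \tag{12}$$

*Consequently, if $h_n\to0$ and $L(h_n)=o(n)$, then $\frac12-o(1)\le v(h_n)\le2L(h_n)$ and*

$$\sqrt{\frac n{v(h_n)}}\,\big(\hat L_n(h_n)-L(h_n)\big)\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}$$

For a general norm, $v$ can be much smaller than $L$, so (9) does not make the remainder negligible. The proof needs the following second-order refinement of Proposition 1.

**Proposition 2** *For $|\rho|\le1$, one has $\log G(\rho)\le C\big(v(h)\rho^2+L(h)\rho^4\big)$.*

**Proof of Theorem 3.** The spherical average of $a_la_{l'}$ is $\delta_{ll'}/m$, so $U_1=m^{-1}\sum f_1(Z_l)$. Put $k=\lceil L\rceil$ and $x=2ek/m\le1/2$. For $2\le j\le2k$ and $\rho^2=j/(2k)$, Propositions 1 and 2 give

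$$w_j\rho^{2j}\le G(\rho)-1\le G(\rho)\log G(\rho)\le Ce^jj^2\,\frac{v+1}k.$$

Hence $\mathbb EU_j^2\le Cj^2x^j(v+1)/k$. By (9), the terms with $j>2k$ contribute at most $x^{2k}\le x^2/k$. Summing yields $\mathbb ER^2\le C(v+1)x^2/k$, which is (12).

Letting $\rho\to0$ in Proposition 1 gives $v\le2L$. Choose $\ell\in\mathcal F^*$ of norm one with $\tau^2=\mathrm{Var}\,\ell(Y)>0$. Then $\ell(Y)/\tau=\langle e,Z\rangle$ for a unit vector $e\in\ell^2$, and $\langle Ae,e\rangle\ge1-h^2/\tau^2$. So $v(h_n)\ge\frac12-o(1)$, and $\sqrt{n/v}\,R\to0$ in $L^2$.

The variables $f_1(Z_l)/\sqrt v$ are i.i.d., centered and of unit variance. They lie in the second chaos, so their fourth moments are bounded by a universal constant. Lyapunov's theorem gives the normal limit for $\hat\phi_n/\phi-1$. Since $v/n\to0$, it transfers to the logarithm. ∎

**Proof of Proposition 2.** Again work on $\mathbb R^d$. For $|\rho|\ge1/2$ the claim follows from $\log G\le L$, so assume $0<\rho<1/2$.

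We first recall a known consequence of transport inequalities (see [1]). For $\nu$ as in (10) and $F$ smooth, concave and bounded above,

$$\log\int e^Fd\nu\le\int F\,d\nu+\frac12\int|\nabla F|^2d\nu. \tag{13}$$

Indeed, let $\pi$ be the probability proportional to $e^F\nu$. The left side equals $\int Fd\pi-\mathrm{KL}(\pi|\nu)$. Concavity gives $\int Fd\pi-\int Fd\nu\le\|\nabla F\|_{L^2(\nu)}W_2(\pi,\nu)$. Combining this with Talagrand's inequality $W_2^2(\pi,\nu)\le2\,\mathrm{KL}(\pi|\nu)$, valid for such $\nu$ [20], proves (13).

Put $\rho=e^{-2t}$, $u=\log P_tf$, $H=\nabla^2u$, $\nu_t=e^u\gamma$ and

$$D(t)=\int u\,d\nu_t,\qquad I(t)=\int|\nabla u|^2d\nu_t,\qquad J(t)=\int\|H\|_{HS}^2d\nu_t.$$

Since $\nabla u$ is odd, (10) gives $I\le J$. By (11) and (13),

$$\log G(\rho)=\log\int e^ud\nu_t\le D+I/2\le J. \tag{14}$$

It remains to bound $J$.

By Mehler's formula, $u(x)+\rho|x|^2/(2(1-\rho))$ is, up to a constant, the log-Laplace transform of $f(y)e^{-|y|^2/(2(1-\rho))}dy$ at $\sqrt\rho\,x/(1-\rho)$. Its derivatives of order at least two are multiples of cumulants of uniformly log-concave measures. They are therefore bounded in $x$, locally uniformly in $t>0$, which justifies the integrations by parts below. Convexity of this transform and concavity of $u$ also give

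$$-\frac\rho{1-\rho}\mathrm{Id}\le H\le0. \tag{15}$$

Let $\mathcal D=\partial_t-\mathcal L-2\nabla u\cdot\nabla$. Then $\frac d{dt}\int Fd\nu_t=\int\mathcal DF\,d\nu_t$ and $\mathcal D(F^2)=2F\mathcal DF-2|\nabla F|^2$. Differentiating $\partial_tu=\mathcal Lu+|\nabla u|^2$ in space gives $\mathcal D\nabla u=-\nabla u$ and $\mathcal DH=-2H+2H^2$. Therefore

$$D'=-I,\qquad I'=-2I-2J,\qquad J'=-4J+4\int\mathrm{tr}H^3\,d\nu_t-2\int\|\nabla H\|_{HS}^2\,d\nu_t. \tag{16}$$

By (15), $\mathrm{tr}H^3\le0$, so $J$ is nonincreasing. Let $e^{-2t_0}=1/2$. For $s<t_0$ we have $I(s)\ge2(t_0-s)J(t_0)$. Since $0\le D\le L$, integration gives $J(t_0)\le L/t_0^2$.

Now let $t\ge t_0$ and $\mathcal I=\int\nabla u\nabla u^{\mathsf T}d\nu_t$. Gaussian integration by parts yields

$$\int H\,d\nu_t=\int(xx^{\mathsf T}-\mathrm{Id})P_tf\,d\gamma-\mathcal I=-\rho A-\mathcal I.$$

Applying (10) to directional derivatives of $u$ and using (15), we get $\|\mathcal I\|_{op}\le4\rho^2$. As $\mathrm{tr}\,\mathcal I=I\le J$,

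$$\Big\|\int H\,d\nu_t\Big\|_{HS}^2\le4v\rho^2+8\rho^2J.$$

The entries of $H$ are even. The second inequality in (10) thus gives $\int\|\nabla H\|_{HS}^2d\nu_t\ge2J-2\|\int Hd\nu_t\|_{HS}^2$. Inserting these bounds in (16),

$$J'\le-8J+16v\rho^2+32\rho^2J.$$

Since $\int_{t_0}^\infty32\rho^2dt=2$, Gronwall's lemma gives

$$e^{8t}J(t)\le e^2\big(16J(t_0)+4ve^{4t}\big).$$

Hence $J\le C(L\rho^4+v\rho^2)$, and (14) concludes the proof. ∎

## 5 Optimality

The first lower bound shows that the variance in Theorem 3 is the best possible near each Gaussian law, and that the order $L/n$ in (7) is sharp in each infinite-dimensional space.

**Theorem 4** *Fix $h>0$.*

*(i) Given a Gaussian law $\mathbb P_0$ with $v=v(h)>0$, there are Gaussian laws $\mathbb P_t$, $t\ge0$, with $\mathrm{KL}(\mathbb P_0|\mathbb P_t)\le t^2/2$ and functions $L_t$ as in (2), such that every estimator $T$ satisfies*

$$\sup_{0\le t\le n^{-1/3}}\big(\mathbb E_t(T-L_t(h))^2\big)^{1/2}\ge\sqrt{\frac v{n+40n^{2/3}}}-n^{-2/3}.$$

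*(ii) If $\dim\mathcal F=\infty$ and $k\ge30$, then for every estimator $T$ there is a Gaussian law with $L(h)\le k$ and*

$$\mathbb P\big(|T-L(h)|\ge c\sqrt{k/n}\big)\ge1/4.$$

Along the radii of Theorem 3, the bound in (i) is $(1-o(1))\sqrt{v/n}$. The next result matches Theorem 2.

**Theorem 5** *Suppose that $\mathcal F$ contains a linear isometric copy of $\ell^2$, as do $C[0,1]$ and $L^p[0,1]$ for $1\le p<\infty$. Let $\Theta$ have nonempty interior and let $M$ be large enough. There is $c>0$, depending on $\Theta$, such that for large $n$ and arbitrary estimators, each of the events*

$$|\tilde\beta-\beta|\ge\frac cn,\qquad|\tilde\kappa-\kappa|\ge\frac{c\log n}n,\qquad|\tilde\alpha-\alpha|\ge\frac c{\log n}$$

*has probability at least $1/4$ under some law in $\mathcal G(\Theta,M)$.*

Its proof uses two auxiliary results. The first is a locally uniform form of classical Hilbertian small-ball asymptotics (see [18]). Put $c_p=\int_0^\infty(1+x^p)^{-1}dx$.

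**Proposition 3** *Let $\lambda_r=r^{-p}e^{\zeta+\eta/r}$ with $p>1$. Then $-\log\mathbb P(\sum\lambda_r\xi_r^2\le h^2)$ satisfies (3) with*

$$\beta=\frac2{p-1},\qquad\kappa=\frac{c_p^{1+\beta/2}e^{\beta\zeta/2}}\beta,\qquad\alpha=\frac{\beta(2-p+2\eta)}4, \tag{17}$$

*and with $M$ locally bounded in $(p,\zeta,\eta)$. Replacing finitely many $\lambda_r$ by positive $\lambda_r'$ changes this function by at most $\frac12\sum|\log(\lambda_r'/\lambda_r)|$.*

**Proposition 4** *Let $n\ge5$, let $\Xi$ be an $n\times2n$ standard Gaussian matrix, and let $\Lambda$ be diagonal with entries at least $\lambda_*>0$. For $W=\Xi\Lambda\Xi^{\mathsf T}$ and any fixed symmetric matrix $B$,*

$$d_{TV}(W+B,W)\le\frac{C\|B\|_{HS}}{\lambda_*\sqrt n}.$$

Finally, the Gaussian assumption cannot be replaced by the factorization (1). In a Hilbert space the estimators (4) and (5) depend only on the distances $\|X_i-X_j\|$, so the following statement applies to them.

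**Proposition 5** *Let $(0,\beta,\kappa)$ be an interior point of $\Theta$ and let $M$ be large enough. Consider all laws on $\ell^2$ satisfying (1) and (3) with $\theta\in\Theta$. For large $n$, any estimator of the index $\beta$ based on the distances errs by at least $c/\log n$, with probability at least $1/4$, under one of these laws.*

**Proof of Theorem 4.** By (10), $A\ge0$. After diagonalizing $A$, the function $q=f_1/\sqrt v$ has the form $-\frac12\sum d_r(z_r^2-1)$, with $d_r\ge0$ and $\sum d_r^2=2$.

The probability $\gamma_t=e^{tq-\Psi(t)}\gamma$ is Gaussian with variances $(1+td_r)^{-1}$. Its Fisher information is $\Psi''(t)\le1$, and $\mathrm{KL}(\gamma|\gamma_t)=\Psi(t)\in[0,t^2/2]$. Let $\mathbb P_t$ be the law of $\mathbb EX+2^{-1/2}\sum z_rb_r$ under $\gamma_t$. Then

$$L(h)-L_t(h)=\log\int e^{tq}f\,d\gamma-\Psi(t).$$

We have $\int qf\,d\gamma=\sqrt v$ and, in finite dimension, $\int|\nabla q|^2f\,d\gamma\le\|A\|_{HS}^2/v=2$. Jensen's inequality and (13) place the logarithm between $t\sqrt v$ and $t\sqrt v+t^2$. The upper bound extends to infinite dimension by truncation and Fatou's lemma. Thus

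$$|L(h)-L_t(h)-t\sqrt v|\le t^2. \tag{18}$$

The van Trees inequality [10], with a squared-cosine prior on $[0,\tau]$, shows that the maximal quadratic risk for $t$ is at least $(n+4\pi^2/\tau^2)^{-1}$. Apply it to $(L(h)-T)/\sqrt v$ with $\tau=n^{-1/3}$. Together with (18), this proves (i).

For (ii), let $d=\lfloor k/2\rfloor$. By Dvoretzky's theorem, there are $b_1,\dots,b_d$ such that $\{z:\|\sum z_rb_r\|\le h\}$ lies between the Euclidean balls of radii $\sqrt d/4$ and $\sqrt d/2$. This set contains $[-1/4,1/4]^d$, so $L(h)\le2d\le k$. Also $\mathrm{tr}A\ge3d/4$, so $v\ge9d/32\ge4$.

At $t=n^{-1/2}$, (18) gives $L(h)-L_t(h)\ge\frac12\sqrt{v/n}$. By Pinsker's inequality, the two sample laws are at total variation distance at most $1/2$. Any test between them has an error probability of at least $1/4$, which proves (ii). ∎

**Proof of Theorem 5.** We may take $\mathcal F=\ell^2$. The map (17) is a diffeomorphism onto $\mathbb R\times(0,\infty)^2$. Fix $(p,\zeta,\eta)$ whose image is interior to $\Theta$, and let $\lambda^0$ be the corresponding sequence. Constants may depend on this point. In each case it suffices to construct two hypotheses with the required parameter separation and with sample laws at total variation distance at most $1/2$.

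*The parameter $\alpha$.* Multiply $\lambda_r^0$ by $e^{\varepsilon/r}$ for $r>n$, where $\varepsilon=1/\log n$. The result is the sequence with parameters $(p,\zeta,\eta+\varepsilon)$, modified in its first $n$ terms. By Proposition 3 the modification has bounded cost, and $\alpha$ changes by $\beta\varepsilon/2$. Take $X$ with independent coordinates of variances $\lambda_r/2$. The divergence between the two sample laws is at most $n\sum_{r>n}\varepsilon^2/r^2\le\varepsilon^2\to0$.

*The parameters $\beta$ and $\kappa$.* Let $\delta=\varepsilon/n$, where $\varepsilon$ is now a small constant, and set

$$\lambda_r^1=\lambda_r^0\min\{1,(3n/r)^\delta\},\qquad\lambda_*=\min_{r\le3n}\lambda_r^0\asymp n^{-p}.$$

The sequence $\lambda^1$ has parameters $(p+\delta,\zeta+\delta\log3n,\eta)$, up to a modification of cost $\frac\delta2\sum_{r\le3n}\log(3n/r)\le3\varepsilon/2$. By (17), the two values of $\beta$ differ by order $\varepsilon/n$, and those of $\kappa$ by order $\varepsilon\log n/n$.

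Diagonal Gaussian laws with these spectra are mutually singular, so we randomize the covariance. Choose integers $3n<d_1<d_2<\cdots$, to be specified below. Set $\mathcal B_0=\{1,\dots,d_1\}$ and $\mathcal B_j=\{d_j+1,\dots,d_{j+1}\}$ for $j\ge1$. Write

$$\ell^2=\bigoplus_{j\ge0}E_j,\qquad E_0=\mathbb R^{\mathcal B_0},\qquad E_j=\mathbb R^{\mathcal B_j}\oplus\mathbb R^n.$$

Independently, draw Haar orthogonal maps $O_j$ of $E_j$ and, for $j\ge1$, symmetric $n\times n$ matrices $S_j$ uniform on $\{0\le S\le2^{-j}n^{-1}\lambda_*\mathrm{Id}\}$. Given these, under hypothesis $i\in\{0,1\}$ let $\sqrt2X$ have components

$$O_0\Big(\sqrt{\lambda_r^i}\,\xi_r\Big)_{r\in\mathcal B_0},\qquad O_j\Big(\big(\sqrt{\lambda_r^i}\,\xi_r\big)_{r\in\mathcal B_j},\ S_j^{1/2}(\xi_1,\dots,\xi_n)^{\mathsf T}\Big),\quad j\ge1.$$

Its squared norm lies between $\sum\lambda_r^i\xi_r^2$ and the same sum with the first $n$ weights multiplied by $1+1/n$. By Proposition 3, every such Gaussian law belongs to $\mathcal G(\Theta,M)$ and has the parameter attached to $\lambda^i$.

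Because of the Haar maps, the mixture law of the sample is the image of the law of its blockwise Gram matrices under a Markov kernel that does not depend on $i$. Let $g_r\in\mathbb R^n$ collect the values of $\xi_r$ in the $n$ observations, and put $\Xi_0=(g_1,\dots,g_n)$. The Gram matrices are, up to the factor $1/2$,

$$\Gamma_0^i=\sum_{r\le d_1}\lambda_r^ig_rg_r^{\mathsf T},\qquad\Gamma_j^i=\Xi_0S_j\Xi_0^{\mathsf T}+\sum_{r\in\mathcal B_j}\lambda_r^ig_rg_r^{\mathsf T}.$$

Condition on all the $g_r$. The last sum amounts to translating $S_j$ by a matrix of norm at most $\|\Xi_0^{-1}\|_{op}^2\sum_{r>d_j}\lambda_r^0|g_r|^2$. This bound tends to zero almost surely as $d_j\to\infty$. Since $S_j$ has a density, translation is continuous in total variation. By dominated convergence, we can choose the $d_j$ so that deleting the last sum costs at most $2^{-j}/8$ in expected total variation, under either hypothesis.

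The total cost of these deletions is at most $1/4$. Afterwards, the blocks $j\ge1$ are generated from $\Xi_0$ in the same way under both hypotheses. It remains to compare $(\Xi_0,\Gamma_0^0)$ and $(\Xi_0,\Gamma_0^1)$.

The difference $B=\Gamma_0^0-\Gamma_0^1$ equals $\sum_{3n<r\le d_1}e_rg_rg_r^{\mathsf T}$, with $0\le e_r\le C\delta r^{-p}\log(r/(3n))$. Hence

$$\mathbb E\|B\|_{HS}^2=n\Big(\sum e_r\Big)^2+n(n+1)\sum e_r^2\le C\delta^2n^{3-2p}.$$

Condition on the $g_r$ with $r\le n$ or $r>3n$, and apply Proposition 4 to the common term $W=\sum_{n<r\le3n}\lambda_r^0g_rg_r^{\mathsf T}$. The remaining distance is at most $C\delta n=C\varepsilon$, which is below $1/4$ for small $\varepsilon$. ∎

**Proof of Proposition 3.** All estimates are locally uniform in $(p,\zeta,\eta)$. By monotonicity it suffices to treat small $h$. Put

$$N=(c_pe^\zeta/h^2)^{1/(p-1)},\qquad y_r=(N/r)^pe^{\eta/r},\qquad T=\frac12\sum_r\frac{y_r}{1+y_r}\xi_r^2,\qquad x=\frac{c_pN}2.$$

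Exponential tilting with parameter $N^pe^{-\zeta}/2$ gives

$$\mathbb P\Big(\sum\lambda_r\xi_r^2\le h^2\Big)=e^x\prod_r(1+y_r)^{-1/2}\;\mathbb E\big[e^{T-x}\mathbb I_{\{T\le x\}}\big]. \tag{19}$$

The function $t\mapsto\log(1+(N/t)^p)$ is convex, with derivative bounded on $[1/2,\infty)$ and integral $pc_pN$ over $(0,\infty)$. By the midpoint rule, its sum over the positive integers is $pc_pN-\frac p2\log N+O(1)$. The factors $e^{\eta/r}$ add

$$\eta\sum_r\frac1{r(1+(r/N)^p)}+O(1)=\eta\log N+O(1).$$

Next, $\mathbb ET=x+O(\log N)$ and $\mathrm{Var}\,T\asymp N$. The weights in $T$ are bounded, so the Berry–Esseen error is $O(N^{-1/2})$. Every unit interval therefore has probability $O(N^{-1/2})$, while $[x-b,x]$ has probability at least $cN^{-1/2}$ for a large fixed $b$. The expectation in (19) is thus of order $N^{-1/2}$. The negative logarithm of (19) equals

$$\frac{p-1}2c_pN+\frac{2-p+2\eta}4\log N+O(1),$$

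which gives (17).

For the last assertion, change one weight at a time. Multiplying a weight by $s\ge1$ lowers the probability. It leaves at least the fraction $s^{-1/2}$, because the $\mathcal N(0,s)$ density is at least $s^{-1/2}$ times the standard one. ∎

**Proof of Proposition 4.** Let $s$ be the smallest singular value of $\Xi$. By [12, Proposition 10.4], $\mathbb P(s^{-1}\ge te\sqrt{2/n})\le t^{-n}$ for $t\ge1$. Hence $\mathbb Es^{-4}\le C/n^2$.

Put $Q=(\Xi\Xi^{\mathsf T})^{-1}\Xi$ and $V=\frac12BQ\Lambda^{-1}$. The derivative of $W$ in the direction $V$ is $V\Lambda\Xi^{\mathsf T}+\Xi\Lambda V^{\mathsf T}=B$. The derivative of $Q$ in a direction $E$ is

$$(\Xi\Xi^{\mathsf T})^{-1}E(\mathrm{Id}-\Xi^{\mathsf T}Q)-QE^{\mathsf T}Q.$$

A map $E\mapsto B_1EB_2$ has Hilbert–Schmidt norm $\|B_1\|_{HS}\|B_2\|_{HS}$. Since $\|Q\|_{op}=1/s$ and $\mathrm{Id}-\Xi^{\mathsf T}Q$ is an orthogonal projection,

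$$\|V\|_{HS}\le\frac{\|B\|_{HS}}{\lambda_*s},\qquad\|\nabla V\|_{HS}\le\frac{\sqrt{2n}\,\|B\|_{HS}}{\lambda_*s^2}.$$

Cutting off near $s=0$ and using $\mathbb Es^{-4}<\infty$ shows that $V$ belongs to the Gaussian Sobolev space $W^{1,2}$. Its Gaussian divergence therefore satisfies [19, Section 1.3]

$$\mathbb E(\mathrm{div}_\gamma V)^2\le\mathbb E\|V\|_{HS}^2+\mathbb E\|\nabla V\|_{HS}^2\le\frac{C\|B\|_{HS}^2}{\lambda_*^2n}.$$

For smooth compactly supported $F$ with $|F|\le1$, integration by parts gives $|\frac d{dt}\mathbb EF(W+tB)|\le\mathbb E|\mathrm{div}_\gamma V|$. Integrate over $t\in[0,1]$. ∎

**Proof of Proposition 5.** Index an orthonormal basis by finite binary words, and let $\omega$ be a sequence of fair bits. Given $r_j\downarrow0$, put

$$X=\sum_{j\ge1}\sqrt{(r_{j-1}^2-r_j^2)/2}\;e_{\omega_1\cdots\omega_j}.$$

Two points whose longest common prefix has length $j$ are at distance $r_j$. Every ball centered on the support with radius in $[r_j,r_{j-1})$ has mass $2^{-j}$. So (1) holds exactly, with $\psi=1$ on the support.

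For the first law, define $r_j$ by $\kappa r_j^{-\beta}=(j+1)\log2$. Then (3) holds with $\alpha=0$ and $M=\log2$.

Let $J=\lceil3\log_2n\rceil$, $\beta'=\beta+1/J$ and $\kappa'=\kappa r_J^{1/J}$, so that $\kappa'\to\kappa$. For the second law, keep $r_j$ for $j\le J$ and use $(\beta',\kappa')$ for $j>J$. It satisfies (3) with these parameters. Indeed, for $y=r_J/h\le1$,

$$|\kappa h^{-\beta}-\kappa'h^{-\beta'}|=(J+1)(\log2)\,y^\beta(1-y^{1/J})\le1/\beta.$$

Using the same bits for both samples, the distance matrices coincide with probability at least $1-n^22^{-J}\ge1-1/n$, while $\beta'-\beta=1/J$. ∎

## 6 Conclusions

For Gaussian functional data, $n$ curves determine the volumetric term down to probabilities exponentially small in $n$, in any norm and without a model for the covariance. The rotation average (4) attains this limit efficiently and yields minimax estimates of all three parameters in (3). Two questions are not addressed here: the limit law of the index estimators (5), and the numerical evaluation of (4) for non-Hilbertian norms.

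## References

[1] Bobkov, S.G., Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. Journal of Functional Analysis, 163, 1–28.

[2] Bogachev, V.I. (1998). Gaussian Measures. American Mathematical Society.

[3] Bongiorno, E.G., Chan, L., Goia, A. (2024). Detecting the complexity of a functional time series. Journal of Nonparametric Statistics. doi:10.1080/10485252.2023.2234507.

[4] Bongiorno, E.G., Goia, A., Vieu, P. (2018). Evaluating the complexity of some families of functional data. SORT, 42, 27–44.

[5] Bongiorno, E.G., Goia, A., Vieu, P. (2020). Estimating the complexity index of functional data: some asymptotics. Statistics & Probability Letters, 161, 108731.

[6] Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis, 22, 366–389.

[7] Cordero-Erausquin, D., Fradelizi, M., Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. Journal of Functional Analysis, 214, 410–427.

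[8] Fathi, M., Indrei, E., Ledoux, M. (2016). Quantitative logarithmic Sobolev inequalities and stability estimates. Discrete and Continuous Dynamical Systems, 36, 6835–6853. arXiv:1410.6922.

[9] Ghurye, S.G., Olkin, I. (1969). Unbiased estimation of some multivariate probability densities and related functions. Annals of Mathematical Statistics, 40, 1261–1271.

[10] Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1, 59–79.

[11] Gross, L. (1975). Logarithmic Sobolev inequalities. American Journal of Mathematics, 97, 1061–1083.

[12] Halko, N., Martinsson, P.G., Tropp, J.A. (2011). Finding structure with randomness. SIAM Review, 53, 217–288.

[13] Kolmogorov, A.N. (1950). Unbiased estimates. Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya, 14, 303–326.

[14] Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

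[15] Koltchinskii, V., Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[16] Li, W.V., Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. Handbook of Statistics, 19, 533–597.

[17] Mourtada, J. (2026). Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.

[18] Nazarov, A., Petrova, Y. (2023). $L_2$-small ball asymptotics for Gaussian random functions: a survey. arXiv:2305.08927.

[19] Nualart, D. (2006). The Malliavin Calculus and Related Topics, 2nd edition. Springer.

[20] Otto, F., Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. Journal of Functional Analysis, 173, 361–400.
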